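# Finding the Hubs in Grouped Data: Statistical and Computational Limits

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the hub model, each observed group of individuals is assembled by an unobserved leader from a *hub set*. He et al. (2024) proposed a method for selecting this set and left selection consistency open. This paper determines how many groups are needed to select it exactly. We assume that at most $K$ of the $n$ nodes are hubs, that each hub leads a group with probability at least $\alpha/K$, that joining probabilities are at most $c/K$, and that hubless groups have a sufficiently small constant probability. Here $K$ is large, $\alpha$ and $c$ are fixed, and all three are known. No separation between hubs and no known followers are needed. Order $K\log n$ groups suffice, and order $K\log(n/K)$ are necessary. A polynomial-time procedure succeeds with order $K^2\log n$ groups. For $c>1$ and $n\ge K^{2+\epsilon}$, the exponent 2 is optimal for statistical query algorithms, and low-degree tests face the same barrier. If joining probabilities may vary at random among groups with the same hub, the exponent becomes an unbounded step function of $c$. Its jumps are the largest zeros of Laguerre polynomials: $1,\ 2,\ 2+\sqrt2,\ 3+\sqrt3,\dots$. Between the jumps we obtain a trade-off between time and sample size, with matching lower bounds in the same restricted sense.

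## 1 INTRODUCTION

Many social networks are seen only through the groups that they produce, such as flocks of birds or lists of people attending a meeting. The hub model of Zhao and Weko (2019) explains each group by a latent leader, its *hub*, who recruits the other members independently. The recruitment probabilities form the network.

Often only a few individuals can lead, and the first question is who they are. Weko and Zhao (2017) and He et al. (2024) approach this question by penalized likelihood. The latter paper also proves identifiability for directed networks and adds a *null component* for groups without a hub. Its consistency theorems assume that the hub set is known. Consistency of selection, with the numbers of hubs and candidates both growing, is left as an open problem. A hub need not appear more often than a follower, so the problem cannot be settled by ranking frequencies.

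We work in the sparsity regime of that paper's consistency theory: there are at most $K$ hubs, each has probability at least $\alpha/K$, joining probabilities are at most $c/K$, and hubless groups are sufficiently rare. The quantities $K,\alpha,c$ are known. We pursue three goals.

The first is the statistical limit. For fixed $\alpha$ and $c$, a penalized count of missed groups recovers the hub set from $O(K\log n)$ groups. Every node may be a candidate, and the network itself need not be identifiable. The rate is optimal when $n\ge K^{1+\epsilon}$. The required sample size also grows exponentially in $c$, so the sparsity assumption cannot simply be dropped.

The second goal is computation. We show that in this regime the hubs always betray themselves through either high frequency or a negative direction of the pairwise covariances. A bounded number of semidefinite programs then recovers the hub set from $O(K^2\log n)$ groups. For $c>1$ and $n\ge K^{2+\epsilon}$, we prove that the quadratic dependence is unavoidable in two standard restricted models of computation.

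The third goal is to understand where the exponent 2 comes from. It comes from the assumption that members join independently given the hub. We allow the joining probabilities to vary from group to group, as they would if some days were more sociable than others. The statistical limit is unchanged. The computational exponent becomes $r$ when $c_{r-1}<c<c_r$, where $c_0=0$ and the other $c_r$ are largest zeros of Laguerre polynomials. Table 1 summarizes the results.

**Table 1.** Number of groups for exact selection, omitting constants and a factor $\log n$, when $n\ge K^{2+\epsilon}$. The last two columns are attained in polynomial time. Their exponents above 1 are optimal in the restricted sense of Theorem 4.

| Range of $c$ | Unlimited computation | Hub model | With random effects |
|---|---|---|---|
| $(0,1)$ | $K$ | $K$ | $K$ |
| $(1,2)$ | $K$ | $K^2$ | $K^2$ |
| $(2,\,2+\sqrt2)$ | $K$ | $K^2$ | $K^3$ |
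| $(c_{r-1},c_r)$, $r\ge2$ | $K$ | $K^2$ | $K^r$ |

## 2 THE HUB MODEL WITH UNKNOWN HUB SET

### 2.1 Model setup

Let $V=\{1,\dots,n\}$. We observe independent copies $G^{(1)},\dots,G^{(T)}$ of a random group $G\subset V$, and write $G_j=1(j\in G)$. The hub set is $V_0\subset V$. Its members are called hubs, and all other nodes are followers. A group is generated as follows.

(i) Draw a label $z\in V_0\cup\{0\}$ and a vector $a\in[0,1]^n$ from some joint law. Put $\rho_i=\mathbb P(z=i)$. The label $0$ denotes a hubless group.

(ii) Given $(z,a)$, include node $z$ if $z\neq0$, and include each other node $j$ independently with probability $a_j$.

If $a_j=A_{zj}$ for a fixed matrix $A$, this is the *hub model with the null component* of He et al. (2024). As usual we set $A_{ii}=1$. We call the general case the *hub model with random effects*.

Fix $c>0$, $\alpha\in(0,1]$ and an integer $K$ with $\max\{2,2c\}\le K\le n$. Put
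$$d=c/K,\qquad \kappa=(1-d)^K\in[e^{-2c},e^{-c}].$$
Our assumptions are:

- $C_1$: $|V_0|\le K$, and $\rho_i\ge\alpha/K$ for all $i\in V_0$.
- $C_2$: $a_j\le d$ for all $j\ne z$.
- $C_3$: $\rho_0\le\bar\rho$.

Let $\mathcal M(c,\alpha,\bar\rho)$ be the class of models with random effects that satisfy $C_1$–$C_3$. Let $\mathcal H(c,\alpha,\bar\rho)$ be the subclass with $a_j=A_{zj}$.

The constant $c$ bounds the expected number of hubs who attend a group without leading it. Assumptions $H_2^*$ and $H_4^*$ of He et al. (2024) together imply $C_2$ with $K=|V_0|$. The population form of their $H_1^*$ implies $C_1$ and $\rho_0=O(1/K)$. We do not use their separation assumption $H_3^*$.

Some condition like $C_3$ is needed in the absence of separation. Suppose that $A_{0i}=0$ and that hub $i$ agrees with the null component in all other coordinates. The two can then be merged into one null component, which includes $i$ with probability $\rho_i/(\rho_0+\rho_i)$. This respects $C_2$ when $\rho_i=\alpha/K$ and $\rho_0\ge\alpha/c$.

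### 2.2 Selection consistency at the optimal rate

Put $\lambda=\alpha\kappa/(2K)$ and define
$$\hat V_0\in\arg\min_{|W|\le K}\ \frac1T\sum_{t=1}^T1(G^{(t)}\cap W=\emptyset)+\lambda|W|. \tag{1}$$

**Theorem 1.**

(a) *If $\bar\rho\le\alpha\kappa/(4c)$ and $T\ge 24K\log n/(\alpha\kappa)$, then $\mathbb P(\hat V_0=V_0)\ge1-2/n$ throughout $\mathcal M(c,\alpha,\bar\rho)$.*

(b) *Any estimator that equals $V_0$ with probability at least $2/3$ throughout $\mathcal H(c,1,0)$ requires*
$$T\ge\max\left\{\frac{\frac23K\log(n/K)-\log2}{\log(1+1/c)},\ \frac{K}{6\kappa}\right\}.$$

Here $c$ may depend on $K$ and $n$. Since $1/\kappa\ge e^c$, a sample size polynomial in $n$ is possible over the whole class only if $c=O(\log n)$. Proofs are collected in the Supplementary Materials.

Selection also yields the ties from hubs to followers. Let $\hat A_{ij}$ be the fraction of groups containing $j$ among those with $G^{(t)}\cap\hat V_0=\{i\}$.

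**Corollary 1.** *Under the conditions of Theorem 1(a), for a model in $\mathcal H(c,\alpha,\bar\rho)$, with probability at least $1-2/n-3/n^2$ all hubs $i$ and followers $j$ satisfy*
$$|\hat A_{ij}-A_{ij}|\le4\sqrt{\frac{d\log n}{\kappa\rho_iT}}+\frac{8\log n}{\kappa\rho_iT}+\frac{\rho_0d^2}{\kappa\rho_i}.$$

For fixed $c$, the first two terms have the order of the Bernstein bound with observed labels. The third vanishes when there is no null component.

## 3 SELECTION IN POLYNOMIAL TIME

From now on $c$ and $\alpha$ are fixed. The letter $C$ denotes constants that depend only on $c$, $\alpha$ and, where it appears, the exponent $r$.

### 3.1 A negative direction

Our procedure builds a set $W$ of suspected hubs and examines the groups that avoid it. Write $q(W)=\mathbb P(G\cap W=\emptyset)$. Let $\mathbb P_W$ and $\mathbb E_W$ denote conditioning on this event, and put
$$w_i=\mathbb P_W(z=i),\qquad \mu_j=\mathbb E_WG_j.$$
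Conditioning changes the law of $(z,a)$ but leaves step (ii) unchanged outside $W$. Hence $\mu_j\ge w_j$ for hubs and $\mu_j\le d$ for followers.

**Definition 1.** A *state* is a pair $(W,J)$ of disjoint node sets such that $q(W)>0$ and $\mu_j\le3d$ for all $j\in J$. It is *$\delta$-rich* if $\sum_{i\in J\cap V_0}w_i\ge1-\delta$.

In a rich state, nearly all remaining groups are led by nodes whose frequencies do not stand out. The next lemma shows that pairs then carry a signal.

**Lemma 1.** *Let $c\ge1$. There are $\gamma,\delta>0$, depending only on $c$, with the following property. In any $\delta$-rich state of a model in $\mathcal H(c,\alpha,\bar\rho)$, there exist a unit vector $x$ supported on $J\cap V_0$ and a number $s$ such that $\max\{\|x\|_\infty,|s|\}\le7c/\sqrt K$ and*
$$\mathbb E_W\Big[\sum_{j\ne k}x_jx_kG_jG_k-2s\sum_jx_jG_j+s^2\Big]\le-\frac{\gamma}{K}.\tag{2}$$

The reason is a count of dimensions. Each hub contributes one mixture component and one coordinate. Some linear combination of the hub coordinates therefore has the same mean in all these components. The diagonal entries $A_{ii}=1$ are absent from the off-diagonal sum in (2), which leaves a deficit.

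### 3.2 Algorithm

For $\phi:\{0,1\}^n\to[0,1]$ with mean $\bar\phi$, an *estimate of precision $N$* is a number within
$$\max\Big\{1/N,\ \sqrt{\bar\phi(1-\bar\phi)/N}\Big\}\tag{3}$$
of $\bar\phi$. We obtain such estimates from averages over fresh batches of groups. We estimate $\mathbb E_W\phi$ by dividing the estimate for $\phi\,1(G\cap W=\emptyset)$ by the estimate of $q(W)$.

A *search step* with constants $\theta,\delta\in(0,1)$ takes a state and returns $U\subset J$ such that:

- $S_1$: $|U\cap V_0|\ge\theta|U|$.
- $S_2$: if the state is $\delta$-rich, then $|U\cap V_0|\ge\theta K$.

Put $\beta=\alpha e^{-2c/\theta}$ and $q_0=\min\{1/4,\ \beta/(24c)\}$.

**Algorithm 1 (Peeling).** Start with $W=\emptyset$.

1. Estimate $q(W)$. If the estimate is at most $2q_0$, go to Step 4.
2. Put $H=\{j\notin W:\hat\mu_j>2d\}$ and $J=V\setminus(W\cup H)$.
3. Obtain $U$ from the search step at $(W,J)$. Replace $W$ by $W\cup H\cup U$ and return to Step 1.
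4. Output all $j\in V$ whose estimate of $\mathbb P\big(j\in G,\ G\cap(W\setminus\{j\})=\emptyset\big)$ exceeds $\beta/(2K)$.

**Lemma 2.** *Consider a model in $\mathcal M(c,\alpha,\bar\rho)$ with $\bar\rho\le q_0\delta/2$. Suppose that the search step satisfies $S_1$ and $S_2$ whenever it is called at a state with $q(W)\ge q_0$. There is $C'=C'(c,\alpha,\theta,\delta)$ such that, if Steps 1, 2 and 4 use precision at least $C'K$, Algorithm 1 stops within $C'$ rounds and outputs $V_0$.*

For the hub model we use the following search step. We may assume $c\ge1$, since increasing $c$ enlarges the class. For distinct $j,k\in J$ put $\Gamma_{jk}=K^2\operatorname{Cov}_W(G_j,G_k)$, and put $\Gamma_{jj}=0$. Let $\hat\Gamma$ be the plug-in estimate. With $\gamma$ from Lemma 1, find a feasible $X$ whose value is within $\gamma K/8$ of
$$\min\Big\{\langle\hat\Gamma,X\rangle:\ X\succeq0,\ \operatorname{tr}X\le1,\ \sum_{j,k}|X_{jk}|\le K,\ \max_jX_{jj}\le\frac{49c^2}{K}\Big\}.\tag{4}$$
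If $\langle\hat\Gamma,X\rangle>-5\gamma K/8$, return $U=\emptyset$. Otherwise return $U=\{j:X_{jj}\ge\gamma/(24cK)\}$.

**Theorem 2.** *For every $c$ and $\alpha$ there are $\bar\rho>0$ and $C$ such that the following holds when $K\ge C$ and $T\ge CK^2\log n$. Throughout $\mathcal H(c,\alpha,\bar\rho)$, Algorithm 1 with the search step (4) outputs $V_0$ with probability at least $1-1/n$. It solves at most $C$ semidefinite programs and runs in time polynomial in $n$ and $T$.*

## 4 COMPUTATIONAL THRESHOLDS

### 4.1 Random effects and the trade-off with time

With random effects, one hub can contribute many mixture components, and the count behind Lemma 1 fails. Higher moments are then needed.

Let $L_k$ and $L_k^{(1)}$ be the Laguerre polynomials of degree $k$ for the weights $e^{-x}$ and $xe^{-x}$ on $[0,\infty)$. Define
$$c_{2k-1}=\text{largest zero of }L_k,\qquad c_{2k}=\text{largest zero of }L_k^{(1)}.$$
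This sequence increases strictly to infinity (Szegő, 1975, Chapter VI). It begins $1,\ 2,\ 2+\sqrt2,\ 3+\sqrt3$.

**Lemma 3.** *Let $r\ge1$.*

(a) *If $c<c_r$, there are $\gamma>0$ and a polynomial $p$ of degree at most $r$ such that $p\ge0$ and $p+p'\le-\gamma$ on $[0,c]$.*

(b) *If $c>c_r$, then $(1!,2!,\dots,r!)$ is an interior point of the set of vectors $(\mathbb E\xi,\dots,\mathbb E\xi^r)$ of random variables $\xi$ with values in $[0,c]$.*

The lemma has the following interpretation. Given $(z,a)$, the number of members recruited from a set of $K$ nodes is nearly Poisson, with some mean $\Lambda\le c$. Factorial moments of this count estimate $p(\Lambda)$. If the set also contains the leader, the count increases by one, and the same statistic estimates $p(\Lambda)+p'(\Lambda)$. Part (a) gives a statistic whose sign separates the two cases. Part (b) lets the random effect hide the leader from the first $r$ moments.

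**Theorem 3.** *Consider either $\mathcal H(c,\alpha,\bar\rho)$ with $r=2$, or $\mathcal M(c,\alpha,\bar\rho)$ with $r\ge1$ and $c<c_r$. There are $\bar\rho>0$ and $C$ such that, for every integer $m$ with $C\le m\le K$, a version of Algorithm 1 has the following properties throughout the class.*

(a) *It runs in time $Tn^{Cm}$ and outputs $V_0$ with probability at least $1-1/n$, provided that*
$$T\ge CK(K/m)^{r-1}\log n.$$

(b) *It accesses the data only through at most $n^{Cm}$ estimates of means. It outputs $V_0$ whenever they all have precision $C\max\{K,(K/m)^r\}$.*

A constant $m$ gives polynomial time and $O(K^r\log n)$ groups. The choice $m=K$ gives the rate of Theorem 1. For $c<1$ we may take $r=1$, so that rate is then attained in polynomial time.

### 4.2 Lower bounds

A *statistical query algorithm of precision $N$* chooses functions $\phi$ adaptively and receives arbitrary answers within the tolerance (3). It has no other access to the data, and its computation is unrestricted. This is the model $\mathrm{VSTAT}(N)$ of Feldman et al. (2017), in which $N$ plays the role of the sample size.

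**Theorem 4.** *Fix $\epsilon>0$. Consider either $\mathcal H(c,1,0)$ with $r=2$ and $c>1$, or $\mathcal M(c,1,0)$ with $r\ge2$ and $c>c_{r-1}$. There is $\zeta=\zeta(c,r,\epsilon)>0$ such that, for all sufficiently large $K$ and all $n\ge K^{2+\epsilon}$, there exist a random model $P$ in the class and a Bernoulli product law $Q$ with the following properties for every integer $1\le m\le K$.*

(a) *Suppose that a statistical query algorithm makes at most $n^{\zeta m}$ queries of precision $N\le\zeta(K/m)^r$ and outputs at most $K$ nodes. For some valid way of answering, the probability that its output contains even one hub is at most $3n^{-\zeta}$.*

(b) *Suppose that $T=\omega K(K/m)^{r-1}\log n$ with $\omega\le\zeta$. Every polynomial $f$ of degree at most $m\log n$ in the data $(G^{(t)}_j)$ satisfies*
$$(\mathbb E_Pf-\mathbb E_Qf)^2\le(\omega/\zeta)\operatorname{Var}_Q f,$$
*where $\mathbb E_P$ also averages over the random model.*

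Part (a) matches Theorem 3(b), up to constants in the precision and in the exponent of the query count, whenever $m\le K^{1-1/r}$. In particular, polynomially many queries require precision of order $K^r$.

Part (b) concerns testing $P$ against $Q$. Any successful selector gives such a test: check whether its output meets all groups in a fresh batch. Under the customary correspondence between degree $m\log n$ and time $n^{\Theta(m)}$ (Hopkins, 2018; Kunisky et al., 2022), part (b) matches Theorem 3(a), including the factor $\log n$.

The hard hub models have equal hub probabilities and give each hub one follower who prefers it by a margin of order $d$. They satisfy the identifiability conditions in Theorem 1 of He et al. (2024).

## 5 SUMMARY AND DISCUSSION

Under $C_1$–$C_3$, with fixed $c$ and $\alpha$ and small $\bar\rho$, the hub set can be selected exactly from $O(K\log n)$ groups, and in polynomial time from $O(K^2\log n)$ groups. Random effects preserve the first rate and replace the second exponent by a step function of $c$.

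The results have several limitations. The computational lower bounds concern statistical queries and low-degree polynomials, not all polynomial-time algorithms, and they require $n\ge K^{2+\epsilon}$. We do not determine the exponent exactly at its jumps. The constants in Theorems 2 and 3 grow very quickly with $c$, so these theorems describe rates rather than practical tuning rules. Our estimators differ from the penalized likelihood estimator of He et al. (2024), which we do not analyze.

We close with related work. Amburg et al. (2019) study planted hitting sets in hypergraphs, and obtain supersets and partial recovery with guarantees that depend on the largest hyperedge size. Gordon et al. (2024) identify separated mixtures of $K$ product distributions from a number of samples exponential in $K$. Gu and Xu (2019) prove selection consistency for a different family of Bernoulli mixtures.

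A gap between $K$ and $K^2$ is familiar from sparse principal component analysis (Berthet and Rigollet, 2013). The negatively spiked version (Brennan and Bresler, 2020; Kelner et al., 2024) is the closest analogue of our problem. There the spike is part of the model, whereas Lemma 1 derives it for an arbitrary network in the class. Program (4) adapts the relaxation of d'Aspremont et al. (2007). Trading samples for time by searching small subsets follows Ding et al. (2024). Step 4 resembles the definite defectives rule in group testing (Aldridge et al., 2014).

The proof of Theorem 4(a) uses the average correlation argument of Feldman et al. (2017). Hiding a planted set by limited independence is the mechanism in Feldman et al. (2018). Quadrature and the moment problem were used for limited independence by Benjamini et al. (2012), and for query lower bounds by Diakonikolas et al. (2017).

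# Supplementary Materials

We use Bernstein's inequality in the following form. An average of $T'$ independent copies of a $[0,1]$-valued variable of variance $v$ is within $\sqrt{2vu/T'}+u/T'$ of its mean with probability at least $1-2e^{-u}$. In particular,
$$T'\ge8Nu\quad\text{gives precision }N\text{ with probability at least }1-2e^{-u}.\tag{5}$$

## A Proofs in Section 2

**Proof of Theorem 1.** (a) Fix $W\ne V_0$ with $|W|\le K$. Put $u=|V_0\setminus W|$, $v=|W\setminus V_0|$ and
$$Z=\sum_t\big[1(G^{(t)}\cap W=\emptyset)-1(G^{(t)}\cap V_0=\emptyset)\big].$$
A summand equals $1$ if the hub lies in $V_0\setminus W$ and recruits nobody from $W$. This has probability at least $u\alpha\kappa/K=2\lambda u$. A summand equals $-1$ only if the group is hubless and meets $W\setminus V_0$. This has probability at most $\bar\rho vd\le\lambda v/2$. Hence
$$\mathbb E\,2^{-Z}\le\exp(-\lambda Tu+\lambda Tv/2).$$
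The set $W$ does at least as well as $V_0$ in (1) only if $Z\le\lambda T(u-v)$. By Markov's inequality, this has probability at most
$$\exp\big\{-\lambda T[(1-\log2)u+(\log2-\tfrac12)v]\big\}\le e^{-\lambda T(u+v)/6}\le n^{-2(u+v)}.$$
Summing over $W$ gives at most $(1+n^{-2})^n-1\le2/n$.

(b) For each set $S$ of size $K$, let $P_S$ have hub set $S$, equal hub probabilities and all joining probabilities equal to $d$. Its likelihood ratio with respect to $Q=\mathrm{Bernoulli}(d)^{\otimes n}$ is $|G\cap S|/c$. By Jensen's inequality,
$$\mathrm{KL}(P_S,Q)\le\log\frac{1+(K-1)d}{c}\le\log(1+1/c).$$
Fano's inequality and $\log\binom nK\ge K\log(n/K)$ give the first bound.

For the second bound, let $P$ have hubs $1,\dots,K$ with equal probabilities. Put $A_{ij}=d$ for $i<j<K$, put $A_{Kj}=d$ for $j<K$, and set all other off-diagonal entries to zero.

A group led by $K$ equals $\{K\}$ with probability $(1-d)^{K-1}$. For $i<K$, its smallest member is $i$ with probability $s_i=d(1-d)^{i-1}$. In that case it is distributed as a group led by $i$, with node $K$ added. Therefore $P'=P(\,\cdot\mid G\ne\{K\})$ is a hub model with hubs $1,\dots,K-1$, hub probabilities at least $(1+s_i)/K$, and $A'_{iK}=s_i/(1+s_i)\le d$.

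Both models lie in $\mathcal H(c,1,0)$, and their total variation distance is $(1-d)^{K-1}/K\le2\kappa/K$. Success probability $2/3$ under both requires $2\kappa T/K\ge1/3$. ∎

**Proof of Corollary 1.** By Theorem 1(a), it suffices to analyze the estimator with $V_0$ in place of $\hat V_0$. Let $T_i$ count the groups with $G\cap V_0=\{i\}$. Its mean is at least $\kappa\rho_iT\ge24\log n$. By Chernoff's bound, $T_i\ge\kappa\rho_iT/2$ except with probability $n^{-3}$.

Such a group has $z\in\{i,0\}$, and the conditional probability of $z=0$ is at most $\rho_0d/(\kappa\rho_i)$. Given which groups are counted, their $j$th coordinates are independent Bernoulli variables. Their common mean is at most $d$ and lies within $\rho_0d^2/(\kappa\rho_i)$ of $A_{ij}$. Apply Bernstein's inequality with $u=4\log n$ and take a union bound over $i$ and $j$. ∎

## B Proofs in Section 3

**Proof of Lemma 1.** Put $\eta=1/(300c^2)$, $\gamma=\eta^{\lceil1/\eta\rceil}/2$ and $\delta=\eta\gamma$.

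We first discard hubs of very small weight. The intervals $[\eta^{k+1}/K,\eta^k/K)$, $k=1,\dots,\lceil1/\eta\rceil$, are disjoint. One of them therefore contains $w_i$ for at most $\eta K$ hubs. For that $k$ put $\tau=\eta^k\ge2\gamma$, and let
$$D=\{i\in J\cap V_0:w_i\ge\tau/K\}.$$
The hubs in $J\setminus D$ have total weight at most $\eta K\cdot\tau/K+K\cdot\eta\tau/K=2\eta\tau$. By richness, with the null label included in the sum,
$$\sum_{l\notin D}w_l\le\delta+2\eta\tau\le3\eta\tau\le\tfrac12.\tag{6}$$

Consider the $|D|$ homogeneous equations
$$\sum_{j\in D}A_{lj}x_j=s,\qquad l\in D,\tag{7}$$
in the $|D|+1$ unknowns $(x,s)$. They have a nonzero solution. Since $x=0$ would force $s=0$, we may normalize so that $\|x\|_2=1$. Extend $x$ by zero outside $D$. Then $\|x\|_1\le\sqrt K$.

Multiply (7) by $w_l$ and sum over $l\in D$. By (6),
$$|s|/2\le\sum_j\mu_j|x_j|\le3c/\sqrt K.$$
Also $|\sum_{j\ne l}A_{lj}x_j|\le d\|x\|_1\le c/\sqrt K$ for every label $l$. Since $A_{ll}=1$, equation (7) gives $|x_l|\le7c/\sqrt K$ for $l\in D$. For $l\notin D$ we get $|\sum_jA_{lj}x_j-s|\le7c/\sqrt K$.

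By conditional independence, the left side of (2) equals
$$\sum_lw_l\Big(\sum_jA_{lj}x_j-s\Big)^2-\sum_lw_l\sum_jA_{lj}^2x_j^2.$$
By (6) and (7), the first sum is at most $3\eta\tau\cdot49c^2/K\le\tau/(2K)$. The second is at least $\sum_{l\in D}w_lx_l^2\ge\tau/K$. The difference is at most $-\tau/(2K)\le-\gamma/K$. ∎

The next lemma controls the ratio estimates.

**Lemma S1.** *Let $q(W)\ge q_0$ and $s,\xi\in(0,1]$. At precision $N\ge16/(q_0^2\xi^2s)$, the ratio estimate of $\mathbb E_W\phi$ has error at most $\xi\max\{s,\mathbb E_W\phi\}$.*

**Proof.** Put $M=\max\{s,\mathbb E_W\phi\}$ and $e_0=(Ns)^{-1/2}\le q_0\xi/4$. The numerator has error at most $\max\{1/N,\sqrt{M/N}\}\le Me_0$. The denominator has error at most $e_0$, so it is at least $q_0/2$. The ratio has error at most $2Me_0/(q_0/2)\le\xi M$. ∎

**Proof of Lemma 2.** For large $C'$, the error in Step 1 is at most $q_0$. Thus $q(W)\ge q_0$ whenever Step 2 is reached, and $q(W)\le3q_0$ when Step 4 is reached.

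Apply Lemma S1 with $s=d$ and $\xi=1/4$. Every follower has $\hat\mu_j\le5d/4$, and every node with $\mu_j>3d$ has $\hat\mu_j>9d/4$. Hence $H\subset V_0$, and $(W,J)$ is a state. By $S_1$, at least a fraction $\theta$ of the nodes added in each round are hubs. Consequently
$$|W|\le K/\theta\quad\text{at all times}.\tag{8}$$

By $S_2$, at most $1/\theta$ rounds have a $\delta$-rich state. In any other round, $w_0\le\bar\rho/q_0\le\delta/2$ implies $\sum_{i\in H}w_i>\delta/2$. Adding $H$ then multiplies $q(W)$ by at most $1-\delta/2$. There are at most $1+(2/\delta)\log(1/q_0)$ such rounds.

Let $\psi_j$ be the probability in Step 4. For a hub, (8) gives
$$\psi_j\ge\rho_j(1-d)^{K/\theta}\ge\beta/K.$$
For a follower, conditioning on $(z,a)$ gives
$$\psi_j\le\frac d{1-d}\,q(W\cup\{j\})\le6dq_0\le\frac{\beta}{4K}.$$
Precision $64K/\beta$ puts these two cases on opposite sides of $\beta/(2K)$. ∎

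**Proof of Theorem 2.** In any state, distinct nodes $j_1,\dots,j_k\in J$ satisfy
$$\mathbb E_W[G_{j_1}\cdots G_{j_k}]\le d^k+\mathbb P_W(z\in\{j_1,\dots,j_k\})\,d^{k-1}\le(1+3k)d^k.\tag{9}$$
This bound also holds with random effects. By (9) and Lemma S1 with $s=d^2$, precision $CK^2$ gives $\max_{j,k}|\hat\Gamma_{jk}-\Gamma_{jk}|\le\gamma/8$. Then $|\langle\hat\Gamma-\Gamma,X\rangle|\le\gamma K/8$ for every feasible $X$.

*A rich state passes the threshold.* Take $x$ and $s$ from Lemma 1. The matrix $xx^\top$ is feasible. Since $-(\mu^\top x)^2\le s^2-2s\mu^\top x$, inequality (2) gives
$$x^\top\Gamma x\le-\gamma K+K^2\sum_j\mu_j^2x_j^2\le-\gamma K+9c^2\le-7\gamma K/8$$
for large $K$. After estimation and optimization errors, the computed $X$ has $\langle\hat\Gamma,X\rangle\le-5\gamma K/8$.

*Any matrix that passes the threshold locates hubs.* In any state, such a matrix has $\langle\Gamma,X\rangle\le-\gamma K/2$. Consider the covariance matrix of the random row $(A_{zj})_{j\in J}$ under $\mathbb P_W$. It is positive semidefinite and agrees with $\Gamma/K^2$ off the diagonal. Its $j$th diagonal entry is at most $3d\,1(j\in V_0)+d^2$. Therefore
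$$\gamma K/2\le-\langle\Gamma,X\rangle\le3cK\sum_{j\in J\cap V_0}X_{jj}+c^2.$$
For large $K$, the hubs thus carry diagonal mass at least $\gamma/(12c)$. Those outside $U$ carry at most $\gamma/(24c)$. The diagonal and trace constraints in (4) now give
$$|U\cap V_0|\ge\frac{\gamma K}{1176c^3},\qquad |U|\le\frac{24cK}{\gamma}.$$

Hence $S_1$ and $S_2$ hold, with $\delta$ from Lemma 1 and $\theta=\gamma^2/(24\cdot1176\,c^4)$. These two constants depend only on $c$. They determine $q_0$, which in turn determines $\bar\rho$ and the precision, so the choices are not circular.

Give each execution of a step its own batch of groups, and abort if the round limit in Lemma 2 is exceeded. There are at most $C$ batches. Each is used for at most $Cn^2$ functions, all determined by earlier batches. By (5) with $u=C\log n$, batches of size $CK^2\log n$ make all estimates accurate with probability at least $1-1/n$. Lemma 2 completes the proof. ∎

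## C Proofs in Section 4

We use the Gauss and Gauss–Radau quadrature rules (Szegő, 1975; Gautschi, 2004). They provide a probability law $\nu_r$ such that
$$\int g\,d\nu_r=\int_0^\infty g(x)e^{-x}dx\qquad\text{for all polynomials }g\text{ of degree at most }r.$$
For $r=2k-1$, its atoms are the $k$ distinct positive zeros of $L_k$. For $r=2k$, they are $0$ and the $k$ distinct positive zeros of $L_k^{(1)}$. All the weights are positive.

**Proof of Lemma 3.** (a) Let $h(x)$ be the product of $(x-x_i)^2$ over the positive atoms $x_i\ne c_r$, multiplied by $x$ if $r$ is even. Then $g(x)=(c-x)h(x)$ has degree $r$ and is nonnegative on $[0,c]$. Moreover,
$$\gamma:=-\int_0^\infty g(x)e^{-x}dx=\nu_r(\{c_r\})(c_r-c)h(c_r)>0.$$
Define the polynomial
$$p(x)=-\gamma-\int_0^\infty g(c-x+u)e^{-u}du.$$
Then $p(c)=0$. Integration by parts gives $p(x)+p'(x)=-\gamma-g(c-x)\le-\gamma$ on $[0,c]$. Thus $e^xp(x)$ decreases to zero on this interval, so $p\ge0$ there.

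(b) The set of moment vectors is convex. It contains $(1!,\dots,r!)$, which is the moment vector of $\nu_r$. If this point were not interior, a supporting hyperplane would give a nonzero polynomial $g$ of degree at most $r$ with $g\ge0$ on $[0,c]$ and $\int g\,d\nu_r=0$. Such a polynomial vanishes at every atom. It vanishes to second order at the positive atoms, which lie in $(0,c)$. It therefore has at least $r+1$ zeros counted with multiplicity, a contradiction. ∎

**Proof of Theorem 3.** We construct a search step. Fix a state. For $y\in[-1,1]^J$ put $D_0(y)=1$ and
$$D_k(y)=\sum_{j_1,\dots,j_k\text{ distinct}}\ \prod_{i=1}^ky_{j_i}G_{j_i},$$
where the tuples are ordered. For $p(u)=\sum_{k\le r}p_ku^k$ put
$$F_m(p,y)=\sum_{k\le r}p_k(K/m)^k\,\mathbb E_WD_k(y).$$
We also use an elementary bound. If $v$ has at most $m$ nonzero entries, each of size at most $c/m$, then counting tuples with a repeated index gives
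$$\Big|\sum_{j_1,\dots,j_k\text{ distinct}}v_{j_1}\cdots v_{j_k}-\Big(\sum_jv_j\Big)^k\Big|\le\binom k2\frac{c^k}{m}.\tag{10}$$

*Step 1: a finite family of statistics.* We claim that there are constants $\gamma_1,\delta>0$, a finite set $Y\subset[-1,1]$ containing $0$, and a finite set $\mathcal P$ of polynomials of degree at most $r$, all depending only on $c$ and $r$, such that:

- every $p\in\mathcal P$ is nonnegative on $[c\min Y,\ c\max Y]$;
- for large $K$, every $\delta$-rich state admits $p\in\mathcal P$ and $y\in Y^J$, with at most $K$ nonzero entries, such that $F_K(p,y)\le-\gamma_1$.

For the class $\mathcal H$, we may assume $c\ge1$. Multiply $x$ and $s$ in Lemma 1 by $\sqrt K/(7c)$. This gives $y\in[-1,1]^J$ and $s'\in[-1,1]$ with $F_K((u-s')^2,y)\le-\gamma/(49c^2)$. Round $s'$ and the entries of $y$ toward zero, to a grid $Y$ of mesh $h$. By (9), the value changes by $O(h)$, with a constant depending only on $c$. Take $h$ small and $\mathcal P=\{(u-s)^2:s\in Y\}$.

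For the class $\mathcal M$, take $Y=\{0,1\}$ and the single polynomial $p$ of Lemma 3(a). Let $y$ be the indicator of $J\cap V_0$, and put $\Lambda=\sum_{j\in J\cap V_0,\ j\ne z}a_j\in[0,c]$. Separate the tuples that contain $z$, and apply (10) with $m=K$. This gives
$$\mathbb E_W[D_k(y)\mid z,a]=\Lambda^k+1(z\in J)\,k\Lambda^{k-1}+O(1/K).$$
Hence, with $\gamma$ from Lemma 3(a),
$$F_K(p,y)\le-(1-\delta)\gamma+\delta\max_{[0,c]}p+O(1/K).$$
This is at most $-\gamma/2$ for small $\delta$ and large $K$, which proves the claim.

*Step 2: three properties.* There is $C_1\ge\gamma_1$, depending only on $c$ and $r$, such that the following hold for $p\in\mathcal P$ and $r\le m\le K$.

(i) If $y$ and $y'$ vanish outside a common set of at most $m$ nodes, then $|F_m(p,y)-F_m(p,y')|\le C_1\|y-y'\|_1/m$.

Indeed, by (9), each $k$-tuple has coefficient at most $|p_k|(1+3k)(c/m)^k$ in absolute value. Each node occurs in at most $km^{k-1}$ such tuples.

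(ii) If $y\in Y^J$ is supported on at most $m$ followers, then $F_m(p,y)\ge-C_1/m$.

Given $(z,a)$, put $v_j=(K/m)y_ja_j$. Then $\sum_jv_j\in[c\min Y,c\max Y]$. By (10), $F_m(p,y)$ is within $C_1/m$ of $\mathbb E_Wp(\sum_jv_j)\ge0$.

(iii) If $y\in Y^J$ has at most $K$ nonzero entries, some $y'$ obtained by keeping at most $m$ of them satisfies $F_m(p,y')\le F_K(p,y)+C_1/m$.

To see this, pad the support to $K$ positions with dummy zeros and keep $m$ positions uniformly at random. In expectation, the $k$th term of $F_m(p,y')$ is the $k$th term of $F_K(p,y)$ multiplied by
$$\prod_{i=0}^{k-1}\frac{1-i/m}{1-i/K}\in[1-k^2/m,\ 1].$$
Finally, $|\mathbb E_WD_k(y)|\le(1+3k)c^k$ by (9).

*Step 3: the search.* Let $m\ge\max\{r,8C_1/\gamma_1\}$. Estimate $F_m(p,y)$ within $\gamma_1/8$ for all $p\in\mathcal P$ and all $y\in Y^J$ with at most $m$ nonzero entries. Flag $y$ if one of its estimates is at most $-\gamma_1/2$. Greedily choose a maximal family of flagged vectors with disjoint supports, and let $U$ be the union of these supports. Put $\theta_1=\gamma_1/(4C_1)$.

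Suppose that a flagged vector has $b$ hubs in its support. Setting these entries to zero and applying (i) and (ii) gives
$$-3\gamma_1/8\ge F_m(p,y)\ge-C_1(1+b)/m.$$
Hence $b\ge\theta_1m$. In particular, flagged vectors are nonzero, and $|U\cap V_0|\ge\theta_1|U|$.

Now suppose that the state is $\delta$-rich and $|U|<\theta_1K$. Take $(p,y)$ from Step 1 and set $y$ to zero on $U$. By (i) with $m=K$, the value of $F_K$ is still at most $-3\gamma_1/4$. By (iii), some $y'$ with at most $m$ nonzero entries, all outside $U$, has $F_m(p,y')\le-5\gamma_1/8$. It is flagged, contradicting maximality. Thus $|U|\ge\theta_1K$, and $S_1$ and $S_2$ hold with $\theta=\theta_1^2$.

*Step 4: precision.* Let $R=|G\cap\operatorname{supp}y|$ and $(R)_k=R(R-1)\cdots(R-k+1)$. Then $|D_k(y)|\le(R)_k$, and (9) gives $\mathbb E_W(R)_k\le C(m/K)^k$ for $k\le r+1$. For an integer $L\ge r$ and $k\le r$,
$$\mathbb E_W[|D_k(y)|1(R>L)]\le\frac{\mathbb E_W(R)_{k+1}}{L+1-k}\le\frac{C(m/K)^k}{L+1-k}.$$
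Choose a constant $L$ so that truncation at $R\le L$ changes every $F_m(p,y)$ by at most $\gamma_1/16$.

The positive and negative parts of $D_k(y)1(R\le L)/L^k$ take values in $[0,1]$ and have conditional means at most $C(m/K)^k$. By Lemma S1 with $s=(m/K)^k$ and a small constant $\xi$, precision $C(K/m)^r$ makes the remaining error at most $\gamma_1/16$.

Each search step thus uses at most $n^{Cm}$ estimates of precision $C(K/m)^r$. The other steps use $O(n)$ estimates of precision $CK$. Lemma 2 gives part (b). For part (a), split the sample as in Theorem 2. By (5), the number of groups needed is at most
$$C\big[(K/m)^r\,m\log n+K\log n\big]\le2CK(K/m)^{r-1}\log n.\qquad∎$$

**Proof of Theorem 4.** *Step 1: a core with limited independence.* We construct a model on at most $2K$ nodes, with $K$ equally likely hubs, in which any $r-1$ coordinates are independent $\mathrm{Bernoulli}(\pi)$ variables for some $\pi\in[1/K,d]$.

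For the class $\mathcal H$, put $\pi=(1+c)/(2K)$. Give each hub $i$ its own follower $i^*$. For hubs $l\ne i$, put
$$A_{li}=\frac{K\pi-1}{K-1},\qquad A_{ii^*}=d,\qquad A_{li^*}=\frac{K\pi-d}{K-1}.$$
These entries lie in $(0,d]$, and every node has marginal probability $\pi$. Since $r=2$, this is all that is required.

For the class $\mathcal M$, put $\pi=d$ and use only the $K$ hubs. Let $E$ be a standard exponential variable. The $k$th moment of $K(e^{E/K}-1)$ tends to $k!$ as $K\to\infty$. By Lemma 3(b) with $r-1$ in place of $r$, for large $K$ some $\xi$ with values in $[0,c]$ has the same first $r-1$ moments as $K(e^{E/K}-1)$. Thus
$$\mathbb E(1+\xi/K)^k=\mathbb Ee^{kE/K}=\frac K{K-k},\qquad k\le r-1.$$
Draw $\xi$ independently of $z$, and set every $a_j$ in the core equal to $1-(1-d)(1+\xi/K)\in[d^2,d]$. Any $k\le r-1$ specified hubs are all absent with probability
$$\Big(1-\frac kK\Big)(1-d)^k\,\mathbb E(1+\xi/K)^k=(1-d)^k.$$
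These probabilities determine the joint law of any $r-1$ coordinates, which is therefore the required product law.

In both cases, place the core in $V$ by a uniformly random injection $\sigma$. Let all other nodes join independently with probability $\pi$. Call the resulting model $P_\sigma$, and put $Q=\mathrm{Bernoulli}(\pi)^{\otimes n}$.

*Step 2: correlations.* The functions $\chi_S=\prod_{j\in S}(G_j-\pi)/\sqrt{\pi(1-\pi)}$ form an orthonormal basis under $Q$. Put $h_\sigma(S)=\mathbb E_{P_\sigma}\chi_S$. For nonempty $S$, this vanishes unless $S$ lies in the image of $\sigma$ and $|S|\ge r$.

Let $|S|=k$. Given $(z,a)$, the mean of $G_j-\pi$ has size at most $d$ for $j\ne z$, and at most $1$ for $j=z$. Also $\mathbb P(z\in S)\le k/K\le kd$. Hence
$$\Big|\mathbb E_{P_\sigma}\prod_{j\in S}(G_j-\pi)\Big|\le(1+k)d^k\le(2d)^k.$$
Since $\pi(1-\pi)\ge1/(2K)$, we get $h_\sigma(S)^2\le(8c^2/K)^k$.

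Let $\ell_\sigma=dP_\sigma/dQ$, and let $I\le2K$ be the number of nodes shared by the images of $\sigma$ and $\sigma'$. Then
$$\Delta(\sigma,\sigma'):=\mathbb E_Q[(\ell_\sigma-1)(\ell_{\sigma'}-1)]=\sum_{S\ne\emptyset}h_\sigma(S)h_{\sigma'}(S)$$
satisfies
$$|\Delta(\sigma,\sigma')|\le\sum_{k\ge r}\frac{(8c^2I/K)^k}{k!}\le C_0(I/K)^r,\qquad C_0=(8c^2)^re^{16c^2}.\tag{11}$$

Put $b=\epsilon/(4+2\epsilon)$. For fixed $\sigma$, uniform $\sigma'$, large $K$ and integers $x\ge1$,
$$\mathbb P(I\ge x)\le\binom{2K}x\Big(\frac{2K}n\Big)^x\le n^{-bx}.\tag{12}$$

*Step 3: statistical queries.* Answer a query $\phi$ by $\mathbb E_Q\phi$ whenever this is valid, and by the true mean otherwise. Write $\bar\phi_\sigma$ and $\bar\phi_Q$ for the two means, and put $g_\sigma=|\bar\phi_\sigma-\bar\phi_Q|$. If the answer $\bar\phi_Q$ is invalid, then (3) gives
$$\operatorname{Var}_Q\phi\le\bar\phi_Q(1-\bar\phi_Q)\le\bar\phi_\sigma(1-\bar\phi_\sigma)+g_\sigma<2Ng_\sigma^2.$$

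Let $\mathcal B$ be the set of $\sigma$ for which this answer is invalid and $\bar\phi_\sigma-\bar\phi_Q$ has a given sign. Average the identity $\bar\phi_\sigma-\bar\phi_Q=\mathbb E_Q[(\phi-\bar\phi_Q)(\ell_\sigma-1)]$ over $\mathcal B$ and apply the Cauchy–Schwarz inequality. If $\mathcal B$ is nonempty, we obtain
$$\mathbb E[\Delta(\sigma,\sigma')\mid\sigma,\sigma'\in\mathcal B]>\frac1{2N}.\tag{13}$$

For large $K$ we have $n^{-b}\le2^{-r-1}$, so (12) gives, for fixed $\sigma$,
$$\mathbb E[I^r1(I>m)]\le\sum_{i\ge1}(m+i)^rn^{-b(m+i)}\le m^rn^{-bm}.$$
If $\mathbb P(\mathcal B)\ge n^{-bm}$, then by (11) the left side of (13) is at most $2C_0(m/K)^r$. This is impossible when $N\le(K/m)^r/(4C_0)$. Hence, for each query, the answer $\bar\phi_Q$ is invalid with probability at most $2n^{-bm}$.

Fix the internal randomness of the algorithm and run it with the answers from $Q$. Its queries and its output do not depend on $\sigma$. If it makes at most $n^{bm/2}$ queries, the actual run coincides with this one except with probability $2n^{-bm/2}$. A fixed set of at most $K$ nodes meets the random hub set with probability at most $K^2/n\le n^{-b}$. This proves part (a) for $\zeta\le\min\{b/2,\ 1/(4C_0)\}$.

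*Step 4: low-degree polynomials.* Expand $f$ in the orthonormal basis $\prod_t\chi_{S_t}(G^{(t)})$. Each term has at most $m\log n$ nonempty sets $S_t$. By the Cauchy–Schwarz inequality, with $\sigma$ and $\sigma'$ independent,
$$(\mathbb E_Pf-\mathbb E_Qf)^2\le\operatorname{Var}_Q f\sum_{1\le s\le m\log n}\binom Ts\,\mathbb E\,\Delta(\sigma,\sigma')^s.$$
By (12), $I$ is stochastically dominated by an exponential variable of rate $b\log n$. Thus $\mathbb EI^k\le(k/(b\log n))^k$. By (11), the $s$th summand is at most
$$\left[\frac{eTC_0}{s}\Big(\frac{rs}{bK\log n}\Big)^r\right]^s\le\big[eC_0(r/b)^r\omega\big]^s.$$
Decrease $\zeta$ so that $2eC_0(r/b)^r\zeta\le1$. The sum is then at most $\sum_{s\ge1}(\omega/(2\zeta))^s\le\omega/\zeta$, which proves part (b). ∎

## References

Aldridge, M., Baldassini, L. and Johnson, O. (2014). Group testing algorithms: bounds and simulations. *IEEE Transactions on Information Theory* 60.

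Amburg, I., Kleinberg, J. and Benson, A. R. (2019). Planted hitting set recovery in hypergraphs. arXiv:1905.05839.

Benjamini, I., Gurel-Gurevich, O. and Peled, R. (2012). On k-wise independent distributions and Boolean functions. arXiv:1201.3261.

Berthet, Q. and Rigollet, P. (2013). Complexity theoretic lower bounds for sparse principal component detection. *COLT*.

Brennan, M. and Bresler, G. (2020). Reducibility and statistical-computational gaps from secret leakage. *COLT*.

d'Aspremont, A., El Ghaoui, L., Jordan, M. I. and Lanckriet, G. R. G. (2007). A direct formulation for sparse PCA using semidefinite programming. *SIAM Review* 49.

Diakonikolas, I., Kane, D. M. and Stewart, A. (2017). Statistical query lower bounds for robust estimation of high-dimensional Gaussians and Gaussian mixtures. *FOCS*.

Ding, Y., Kunisky, D., Wein, A. S. and Bandeira, A. S. (2024). Subexponential-time algorithms for sparse PCA. *Foundations of Computational Mathematics* 24.

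Feldman, V., Grigorescu, E., Reyzin, L., Vempala, S. and Xiao, Y. (2017). Statistical algorithms and a lower bound for detecting planted cliques. *Journal of the ACM* 64.

Feldman, V., Perkins, W. and Vempala, S. (2018). On the complexity of random satisfiability problems with planted solutions. *SIAM Journal on Computing* 47.

Gautschi, W. (2004). *Orthogonal Polynomials: Computation and Approximation*. Oxford University Press.

Gordon, S. L., Jahn, E., Mazaheri, B., Rabani, Y. and Schulman, L. J. (2024). Identification of mixtures of discrete product distributions in near-optimal sample and time complexity. *COLT*. arXiv:2309.13993.

Gu, Y. and Xu, G. (2019). Learning attribute patterns in high-dimensional structured latent attribute models. *Journal of Machine Learning Research* 20.

He, Z., Zhao, Y., Bickel, P., Weko, C., Cheng, D. and Wang, J. (2024). Network inference using the hub model and variants. *Journal of the American Statistical Association* 119, 1264–1273.

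Hopkins, S. (2018). *Statistical Inference and the Sum of Squares Method*. PhD thesis, Cornell University.

Kelner, J., Koehler, F., Meka, R. and Rohatgi, D. (2024). Lasso with latents: efficient estimation, covariate rescaling, and computational-statistical gaps. arXiv:2402.15409.

Kunisky, D., Wein, A. S. and Bandeira, A. S. (2022). Notes on computational hardness of hypothesis testing: predictions using the low-degree likelihood ratio. In *Mathematical Analysis, its Applications and Computation*. Springer.

Szegő, G. (1975). *Orthogonal Polynomials*, 4th ed. American Mathematical Society.

Weko, C. and Zhao, Y. (2017). Penalized component hub models. *Social Networks* 49.

Zhao, Y. and Weko, C. (2019). Network inference from grouped observations using hub models. *Statistica Sinica* 29, 225–244.
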